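# Recovering Generic Undirected Diffusion Networks from One Influence Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence of a source in a continuous time diffusion network is the average number of nodes it infects before a time horizon. As a function of the horizon, it is a single increasing curve that names no node and no edge. We ask how much of the network this curve retains. For connected undirected networks with exponential transmission times, we show that a network with generic rates is the unique sparsest explanation of its curve: any network with the same curve and no more edges is isomorphic to it, rates included. The source may be a fixed node, which is then recovered too, or a uniformly random node. If the network has $m$ edges, the values of the curve at almost any $m+1$ horizons suffice. Along the way we show, for directed networks as well, that with generic rates no smaller chain can replace the reachable part of Kulkarni's Markov chain. Small examples with a fixed source show that neither genericity nor the bound on the number of edges can be dropped.

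## 1. Introduction

Diffusion processes are often observed only in aggregate. A health agency counts cases, a company counts adopters, and a news tracker counts the sites that have picked up a story. The network behind these counts stays hidden, and methods that infer its edges rely on knowing which node was infected when (Gomez-Rodriguez et al., 2011; Abrahao et al., 2013).

Gomez-Rodriguez & Schölkopf (2012) studied the average number $\sigma(A;T)$ of nodes that a source set $A$ infects up to time $T$, when each edge transmits at its own exponential rate. They evaluated it exactly with a Markov chain due to Kulkarni (1986), and observed that this chain can have exponentially many states. If all these states left a trace in the function $T\mapsto\sigma(A;T)$, then one curve would carry a great deal of information. This suggests reversing their computation: *does the influence curve of a single source determine the network?*

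We show that for undirected networks with generic rates it does, among all networks with no more edges. We first prove that every minimal cut contributes its own exponential to the curve, and we compute its coefficient. We then show that certain linear factors of these coefficients are necessarily rates of single edges. Two networks with the same curve must therefore share an edge rate, and we can delete that edge from both and proceed by induction. Finally, we reduce the data to $m+1$ numbers and obtain a consistent estimator from anonymous infection counts.

**Related work.** Ma et al. (2019) and Di Lauro et al. (2019) inferred network statistics and network classes from the prevalence of epidemics with reinfection. Mossel & Sridhar (2024) used the second derivative of the infection count, together with labeled infection times, to find nodes of high degree. On the negative side, Keliger & Horváth (2025) showed that reconstruction from deterministic epidemic trajectories can be ill-conditioned. The closest work is a recent preprint (arXiv:2612.22458), which shows that when all edges have the same rate, even the law of the ordered infection times does not determine the graph. With generic rates, we need only the mean count.

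That the exponents of this process are weights of cuts goes back to Kulkarni (1986). Merbis & Lodato (2021) and Achterberg & Van Mieghem (2023) give exact solutions, and Radulescu et al. (2023) study the recovery of Markov chain parameters from absorption times. Our question is analogous to hearing a metric graph from its spectrum (Gutkin & Smilansky, 2001). We borrow a general plan from unlabeled distance geometry (Boutin & Kemper, 2004; Gortler et al., 2019): a coincidence at a generic point becomes an identity, and one then classifies the identities. Here the classification is the main work.

Our contribution is thus an identifiability theorem that covers every connected undirected topology. We know of no earlier result that recovers an arbitrary topology and its rates from a mean infection curve. We do not give an efficient algorithm, and we leave the recovery of directed networks open.

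## 2. Problem formulation

We first recall the diffusion model, then define influence curves and fix notation for cuts, and finally state the recovery problem.

**Diffusion model.** A network is a finite simple graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges and rates $\alpha_e>0$. Each edge has an independent exponential length $\ell_e$ of rate $\alpha_e$. A source $s$ infects a node $v$ at time $t_v=d(s,v)$, the shortest path distance, and

$$\sigma(\{s\};T)=\sum_{v\in V}P(t_v\le T).$$

Equivalently, the infected set is a Markov chain in which a healthy node becomes infected at the total rate of the edges that reach it from infected nodes. A source set $A$ reduces to this case: merge $A$ into one node, add the rates of parallel edges, and subtract $|A|-1$ from $\sigma$.

Except in Theorem 1 and where stated otherwise, *all networks are undirected and connected*. This is the model of Gomez-Rodriguez & Schölkopf (2012) with $\alpha_{i,j}=\alpha_{j,i}$.

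**Influence curves.** We treat two settings together:

$$f_G(\alpha;T)=\sigma(\{s\};T)\quad\text{(fixed source)},\qquad f_G(\alpha;T)=\frac1n\sum_{s\in V}\sigma(\{s\};T)\quad\text{(random source)}.$$

We only compare networks within one setting. In the first, the source is part of the graph and isomorphisms must preserve it.

The generator of the infected set is linear in $\alpha$. Hence $f_G$ extends to an entire function of $(\alpha,T)$, and its $j$-th Taylor coefficient in $T$ is a homogeneous polynomial of degree $j$ in $\alpha$. We use this extension for rates of either sign. Setting $\alpha_e=0$ deletes $e$.

**Cuts and bonds.** A *cut* is the set $\delta(S)$ of edges between $S$ and $V\setminus S$. A *bond* is a minimal nonempty cut, or equivalently a cut whose two sides are nonempty and connected. The symmetric difference of two cuts is a cut, and every cut is a disjoint union of bonds.

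We write $\alpha(C)=\sum_{e\in C}\alpha_e$, and $\alpha(S,S')$ for the total rate between disjoint node sets. We regard these as linear forms in $\alpha$. Since

$$2\alpha_{uv}=\alpha(\delta(\{u\}))+\alpha(\delta(\{v\}))-\alpha(\delta(\{u,v\})),$$

the forms of the bonds span all linear forms. A linear form *divides* a rational function if it divides the numerator in lowest terms.

We will often *split* a connected set at two of its nodes, meaning that we partition it into two connected sets, one containing each node. Deleting a suitable edge of a spanning tree does this.

**Network recovery problem.** Given the curve $f_G(\alpha;\cdot)$, we seek a network $(G',\beta)$ with as few edges as possible such that

$$f_{G'}(\beta;\cdot)=f_G(\alpha;\cdot).\tag{1}$$

We want to show that every solution is a relabeling of $(G,\alpha)$.

## 3. Proposed approach

We begin by expanding the curve into exponentials and computing their coefficients. We then use the coefficients to detect an edge, and deduce that no linear change of rates other than a relabeling preserves the curve. Finally, we solve the recovery problem, first from the whole curve and then from finitely many values.

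**Expanding the influence.** A *minimal $s$–$v$ cut* is an inclusion-minimal set of edges that meets every path from $s$ to $v$. Part (a) below is due to Kulkarni (1986), and we include its short proof.

**Theorem 1.** *Let $G$ be directed or undirected, let $v\ne s$ be reachable from $s$, and let $\mathcal C$ be the set of minimal $s$–$v$ cuts.*

*(a) The time $t_v$ is the absorption time of an acyclic Markov chain whose reachable transient states are the cuts $C\in\mathcal C$, with exit rates $\alpha(C)$.*

*(b) Whenever the weights $\alpha(C)$ are distinct,*

$$P(t_v>T)=\sum_{C\in\mathcal C}c_C^{s,v}(\alpha)\,e^{-\alpha(C)T},$$

*where $c_C^{s,v}$ is a nonzero rational function, homogeneous of degree zero, whose denominator divides $\prod_{\tilde C\ne C}(\alpha(\tilde C)-\alpha(C))$. If moreover $C$ is the lightest cut, then*

$$c_C^{s,v}=\mathbb E\exp\Big(\sum_{e\in C}\alpha_eY_e\Big),\qquad Y_{(u,w)}=d_{G-C}(s,u)+d_{G-C}(w,v),\tag{2}$$

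*where the edges of $C$ are oriented from the side of $s$ to the side of $v$.*

*(c) For rates outside the zero set of a nonzero polynomial, every representation $P(t_v>T)=a^{\top}e^{ST}b$ needs a matrix $S$ of order at least $|\mathcal C|$.*

*Proof.* (a) Let $I\not\ni v$ be a possible infected set, let $W$ be the set of nodes that can reach $v$ in $G-I$, and let $C(I)$ be the set of edges entering $W$. All these edges start in $I$. Each lies on an $s$–$v$ path that stays in $I$ before it and in $W$ after it, so $C(I)\in\mathcal C$. The cut determines $W$, as the set of nodes that reach $v$ in $G-C(I)$.

Conversely, given $C\in\mathcal C$, let $I$ be the set reachable from $s$ in $G-C$. Then $C(I)\subseteq C$, and minimality gives equality.

Infections outside $W$ do not change $W$. A node $w\in W$ is infected at the total rate of the edges of $C(I)$ that end in $w$. Then either $w=v$, or $W$ shrinks to the set of nodes that reach $v$ within $W\setminus\{w\}$. This defines the required chain.

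(b) Consider a path of $j$ transient states from the initial one, with exit rates $\lambda_1,\dots,\lambda_j$ and transition rates $q_1,\dots,q_{j-1}$. The probability of having followed exactly this path by time $T$ is

$$q_1\cdots q_{j-1}\sum_{i=1}^j\frac{e^{-\lambda_iT}}{\prod_{l\ne i}(\lambda_l-\lambda_i)}.$$

Summing over paths gives the expansion and the form of the coefficients.

Now suppose that $C$ is the lightest cut, so that $c_C^{s,v}=\lim_{T\to\infty}e^{\alpha(C)T}P(t_v>T)$. The variables $Y_e$ are finite by minimality of $C$, and they are independent of the lengths in $C$.

If $t_v>T$, then $\ell_e>T-Y_e$ for all $e\in C$. The converse holds when $\max_eY_e\le T/2$. Indeed, a path whose only edge in $C$ is $e$ has length at least $Y_e+\ell_e>T$, and a path with two edges in $C$ has two edges longer than $T/2$. Conditioning on the lengths outside $C$ gives

$$\mathbb E\Big[e^{\sum_e\alpha_eY_e};\ \max_eY_e\le T/2\Big]\le e^{\alpha(C)T}P(t_v>T)\le\mathbb E\,e^{\sum_e\alpha_eY_e}.$$

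Monotone convergence gives Eq. 2. Any $C\in\mathcal C$ becomes the lightest cut when its rates are made small enough. Then $c_C^{s,v}\ge1$, so this rational function is nonzero.

(c) If the weights are distinct and no coefficient vanishes, then $|\mathcal C|$ different exponents occur. Each must be an eigenvalue of $S$. ∎

**Factoring the coefficients.** In an undirected network, the minimal $s$–$v$ cuts are the bonds that separate $s$ from $v$. Summing Theorem 1 over sinks, and averaging over sources if necessary, gives

$$f_G(\alpha;T)=n-\sum_{\text{bonds }C}c_C(\alpha)\,e^{-\alpha(C)T}.\tag{3}$$

By analyticity, this holds for all real $\alpha$ with distinct bond weights.

Fix a bond $C$. Let $\kappa_u$ be the total rate of the edges of $C$ at node $u$, and let $\kappa(U)=\sum_{u\in U}\kappa_u$. For a side $K$ of $C$ and a node $r\in K$, define

$$\Phi_K(r)=\mathbb E\exp\Big(\sum_{u\in K}\kappa_u\,d_{G[K]}(r,u)\Big).$$

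The lengths on the two sides $K\ni s$ and $\bar K\ni v$ are independent, so Eq. 2 reads $c_C^{s,v}=\Phi_K(s)\Phi_{\bar K}(v)$. Thus $c_C=\Phi_K(s)\sum_{v\in\bar K}\Phi_{\bar K}(v)$ for a fixed source, and $c_C=\frac2n\sum_{u\in K}\Phi_K(u)\sum_{v\in\bar K}\Phi_{\bar K}(v)$ for a random source. In both settings,

$$c_C=F_KF_{\bar K},\qquad F_K=\sum_{r\in K}\omega_r\Phi_K(r),\tag{4}$$

with constants $\omega_r\ge0$ that are not all zero on either side.

The functions $\Phi_K(r)$ satisfy a recursion. If $U\subset K$ and $K\setminus U$ are both nonempty and connected, let $\Psi(U)=\mathbb E\exp\big(\sum_{u\in U}\kappa_u\,d_{G[K]}(K\setminus U,u)\big)$. Condition on the first node $w$ of $U$ to be infected. After that, the components of $U-w$ evolve independently. For small $\kappa$ we obtain

$$\Psi(U)=\frac{\sum_{w}\alpha(K\setminus U,\{w\})\prod_{U'}\Psi(U')}{\alpha(K\setminus U,U)-\kappa(U)},\qquad\Phi_K(r)=\prod_{U''}\Psi(U'').\tag{5}$$

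Here $w$ ranges over the nodes of $U$ adjacent to $K\setminus U$, $U'$ over the components of $U-w$, and $U''$ over the components of $K-r$. All these components have connected complements in $K$.

Eq. 5 defines $\Phi_K(r)$ as a rational function of the rates in $C$ and in $G[K]$. Eq. 4 holds on an open set, and so it is an identity of rational functions. We will use two properties.

**(P1)** *The function $\Phi_K(r)$ is a polynomial over a product of forms $\alpha(D)-\kappa(U)$, where $D$ is a bond of $G[K]$ and $U$ is one of its sides. It equals $1$ at every real point where the rates in $C$ vanish and $\alpha(D)\ne0$ for all bonds $D$ of $G[K]$.*

This follows from Eq. 5 by induction on $|U|$.

**(P2)** *If $e$ is a bridge of $G[K]$ and both components of $G[K]-e$ touch $C$, then $\alpha_e$ divides $\Phi_K(r)$ for every $r\in K$.*

To see this, let $U$ be the component that does not contain $r$. The length $\ell_e$ enters the exponent only through the term $\kappa(U)\ell_e$. So $\Phi_K(r)$ is $\alpha_e/(\alpha_e-\kappa(U))$ times a function free of $\alpha_e$, and $\kappa(U)$ is a nonzero form.

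**Detecting an edge.** A *triad* is a partition $(P_1,P_2,P_3)$ of $V$ into connected, pairwise adjacent sets. It is *thin* if exactly one edge joins $P_1$ and $P_2$. The next theorem recognizes thin triads from the exponents and coefficients of Eq. 3 alone.

**Theorem 2.** *Let $C_1,C_2,C$ be distinct bonds and let $L=\alpha(C_1)+\alpha(C_2)-\alpha(C)$. Then $L$ divides $c_C$ if and only if there is a thin triad with $C_1=\delta(P_1)$, $C_2=\delta(P_2)$ and $C=\delta(P_3)$. In that case $L=2\alpha_e$, where $e$ is the edge between $P_1$ and $P_2$. Moreover, every network with a cycle has a thin triad.*

*Proof.* Given a thin triad, we have $L=2\alpha_e$. By (P2), $\alpha_e$ divides $F_{P_1\cup P_2}$. The factor $F_{P_3}$ does not involve $\alpha_e$, so $L$ divides $c_C$. Steps 1 and 2 prove the converse, so assume there that $L$ divides $c_C$.

*Step 1: the three bonds come from a triad.* Let $Z$ be the subspace on which all rates in $C$ vanish, and let $D_i=C_i\setminus C$. Distinct bonds do not contain one another, so $D_1$ and $D_2$ are nonempty cuts of $G-C$. On $Z$ we have $L=\alpha(D_1)+\alpha(D_2)$, which is a nonzero form.

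We claim that this form is proportional to $\alpha(D)$ for some bond $D$ of $G[K]$, where $K$ is one of the sides of $C$. Otherwise, the subspace $Z\cap\{L=0\}$ contains a point at which none of these finitely many forms vanishes. By (P1) and Eq. 4, $c_C$ has a nonzero denominator and a positive value at that point. This contradicts divisibility by $L$.

Hence $D_1\cup D_2=D$. Each $D_i$ is then a nonempty cut of $G[K]$ inside a bond, so $D_1=D_2=D$. It follows that $C_1\triangle C_2$ is a nonempty cut inside $C$, and so it equals $C$. Therefore $L=2\alpha(D)$.

Let $P_1,P_2$ be the sides of $D$ in $K$, and let $P_3=\bar K$. The cuts $C_1$ and $C_2$ separate $P_1$ from $P_2$ and contain no edge inside any of these three connected sets. As they are distinct, we may name the parts so that $C_i=\delta(P_i)$. If $P_1$ were not adjacent to $P_3$, we would have $C_1=D\subseteq C_2$, which is impossible. The same holds for $P_2$, so we have a triad.

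*Step 2: the triad is thin.* Suppose that $|D|\ge2$. The graph is simple, so two edges of $D$ have different ends in one of the parts, say $P_2$. Split $P_2$ at these ends into $Q_2$ and $Q_3$, and put $Q_1=P_1$. Let

$$x=\alpha(Q_1,Q_2),\quad y=\alpha(Q_1,Q_3),\quad z=\alpha(Q_2,Q_3),\quad k_i=\kappa(Q_i).$$

These forms involve disjoint sets of variables, and $x$, $y$, $z$, $k_1$ and $k_2+k_3$ are nonzero. Since $F_{\bar K}$ does not involve the rates in $D$, the form $\alpha(D)=x+y$ divides $F_K$.

Multiply every rate inside $Q_1$, $Q_2$ or $Q_3$ by $\tau$, and let $\tau\to\infty$. For positive rates and small $\kappa$, dominated convergence gives

$$F_K\longrightarrow F^*=\omega_1^*\Phi_1+\omega_2^*\Phi_2+\omega_3^*\Phi_3>0.$$

Here $\omega_i^*=\sum_{r\in Q_i}\omega_r$, and $\Phi_i$ is the function $\Phi$ of the triangle with rates $x,y,z$ and node terms $k_1,k_2,k_3$, rooted at $Q_i$.

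Divisibility survives this limit. Write $F_K=(x+y)H/\Pi$, where $H$ is a polynomial and $\Pi$ is a product of forms from (P1). None of these forms is a multiple of $x+y$, because $\kappa(P_1)$ and $\kappa(P_2)$ are nonzero. After scaling, the leading coefficient in $\tau$ of each form is either the form itself or a nonzero sum of rates inside the sets $Q_i$. So $x+y$ does not divide the leading coefficient of $\Pi$. The limit is finite and nonzero on an open set, so $F^*$ is $x+y$ times the ratio of the leading coefficients of $H$ and $\Pi$. Thus $F^*$ vanishes on the hyperplane $y=-x$.

For the triangle, Eq. 5 gives

$$\Phi_1=\frac{x\psi_3+y\psi_2}{x+y-k_2-k_3},\qquad\Phi_2=\frac{x\psi_3+z\psi_1}{x+z-k_1-k_3},\qquad\Phi_3=\frac{y\psi_2+z\psi_1}{y+z-k_1-k_2},$$

where $\psi_1=\frac{x+y}{x+y-k_1}$, $\psi_2=\frac{x+z}{x+z-k_2}$ and $\psi_3=\frac{y+z}{y+z-k_3}$. On $y=-x$ these become

$$\Phi_1=\frac{x}{k_2+k_3}\Big(\frac{k_2}{z+x-k_2}-\frac{k_3}{z-x-k_3}\Big),$$

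$$\Phi_2=\frac{x(z-x)}{(z-x-k_3)(z+x-k_1-k_3)},\qquad\Phi_3=\frac{-x(z+x)}{(z+x-k_2)(z-x-k_1-k_2)}.$$

As functions of $z$, only $\Phi_2$ has a pole at $k_1+k_3-x$, and only $\Phi_3$ has a pole at $k_1+k_2+x$. Also $\Phi_1\ne0$, since $k_2$ and $k_3$ are not both zero and the two denominators differ. The three functions are therefore linearly independent over $\mathbb R$. This forces every $\omega_i^*$ to be zero, contradicting Eq. 4.

*Step 3: a thin triad exists.* Cut a cycle into three paths, and add the other nodes one at a time to an adjacent part. This gives a triad. Now choose a triad with $|P_3|$ maximal.

If it is not thin, two edges between $P_1$ and $P_2$ have different ends in one part, say $P_1$. Split $P_1$ at these ends into $B$ and $B'$, named so that $B$ is adjacent to $P_3$. Then $(B',P_2,P_3\cup B)$ is a triad with a larger third part, a contradiction. ∎

**Matching two networks.** We can now classify the linear changes of rates that preserve the curve.

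**Theorem 3.** *Let $M:\mathbb R^E\to\mathbb R^{E'}$ be a linear bijection with $f_G(\alpha;T)=f_{G'}(M\alpha;T)$ for all $\alpha$ and $T$. Then $M$ is the permutation of coordinates induced by an isomorphism from $G$ to $G'$.*

*Proof.* Write $\beta=M\alpha$, and compare the expansions in Eq. 3. Exponentials with distinct exponents are linearly independent, and no coefficient is the zero function. Hence the graphs have the same number of nodes, and there is a bijection $C\mapsto C'$ between their bonds such that, identically in $\alpha$,

$$\alpha(C)=\beta(C'),\qquad c_C(\alpha)=c_{C'}(\beta).\tag{6}$$

We use induction on $m$, with trees as the base case.

*Trees.* If $G$ is a tree, so is $G'$, since it has the same numbers of nodes and edges. The bonds of a tree are its edges, so $M$ is given by a bijection of edges. For $J\subseteq E$, set the rates to $1$ on $J$ and $0$ elsewhere, and let $T\to\infty$.

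With a fixed source, the limit of the curve is $|J|+1$ exactly when $J$ forms a subtree containing the source. So the bijection preserves such subtrees. The smallest one containing an edge $e$ is the path from the source that ends with $e$. The bijection therefore preserves these paths, and it comes from an isomorphism of rooted trees.

With a random source, take $|J|=2$. The limit is $(n+6)/n$ if the two edges meet and $(n+4)/n$ otherwise, so the bijection preserves adjacency of edges. In a tree, the maximal sets of two or more pairwise adjacent edges are the stars of the internal nodes. Again the bijection comes from an isomorphism.

*Networks with a cycle.* Take a thin triad $(P_1,P_2,P_3)$ of $G$, with edge $e$ and bonds $C_1,C_2,C$. By Theorem 2 and Eq. 6, the form $\beta(C_1')+\beta(C_2')-\beta(C')=2\alpha_e$ divides $c_{C'}$. Applying Theorem 2 to $G'$ gives a thin triad $(P_1',P_2',P_3')$ with bonds $C_1',C_2',C'$, whose edge $e'$ satisfies $\beta_{e'}=\alpha_e$.

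Thus $M$ maps the hyperplane $\alpha_e=0$ onto the hyperplane $\beta_{e'}=0$. The graphs $G-e$ and $G'-e'$ are connected, so by induction the restriction of $M$ comes from an isomorphism between them. Use it to identify both with one graph $G_0$ on $V$.

Restricting Eq. 6 to the hyperplane shows that corresponding bonds of $G$ and $G'$ give the same cut of $G_0$. Since $G_0$ is connected, they give the same bipartition of $V$. The three bipartitions of a triad determine its parts, so $P_i'=P_i$ for each $i$. Hence $e'$ also joins $P_1$ to $P_2$, and no edge of $G_0$ does.

Suppose that $e$ and $e'$ have different ends in $P_1$. Split $P_1$ into $B$, containing the end of $e$, and $B'$, containing the end of $e'$. Exchanging the roles of $G$ and $G'$ if necessary, assume that $B$ is adjacent to $P_3$. Then $B\cup P_3$ and $B'\cup P_2$ are the sides of a bond of $G'$. But $B'\cup P_2$ is disconnected in $G$, a contradiction. The same argument applies to the ends in $P_2$.

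So $e=e'$ and $G=G'$, and $\alpha(C)=\beta(C)$ for every bond $C$. The bond forms span all linear forms, so $M$ is the identity. ∎

**Recovering the network.** Theorem 3 assumes equality for all rates. We now show that equality at one generic rate vector is enough. This is our main result.

**Theorem 4.** *In either source setting, let $G$ be a connected undirected graph with $n$ nodes and $m$ edges. There is a nonzero polynomial $\Delta_G$ of degree at most $2^{3mn}$ with the following property. Let $\alpha$ be positive rates with $\Delta_G(\alpha)\ne0$, and let $(G',\beta)$ be a connected undirected network with at most $m$ edges and arbitrary positive rates. If $f_{G'}(\beta;T)=f_G(\alpha;T)$ on an interval of horizons, then an isomorphism from $G$ to $G'$ carries $\alpha$ to $\beta$.*

*Proof.* Fix bonds $C_1,\dots,C_m$ of $G$ whose forms are a basis. A *candidate* is a connected graph $G'$ on $V$ with at most $m$ edges, together with a list of bonds $C_1',\dots,C_m'$ of $G'$. In the fixed source setting, its source is $s$. A candidate defines a linear map $R:\mathbb R^{E'}\to\mathbb R^E$ by $(R\beta)(C_i)=\beta(C_i')$.

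Let $\Delta_G$ be the product of the following nonzero polynomials:

1. the differences $\alpha(C)-\alpha(\tilde C)$ of distinct bonds of $G$, and the numerators of all coefficients $c_C$;
2. for each candidate with $R$ not surjective, a nonzero linear form that vanishes on the image of $R$;
3. for each candidate with $R$ bijective and $f_G(\alpha;T)-f_{G'}(R^{-1}\alpha;T)$ not identically zero, the first nonzero Taylor coefficient in $T$ of this difference.

There are fewer than $2^{n-1}$ bonds, so by Theorem 1 the factors of the first kind have total degree at most $4^n$. Off finitely many hyperplanes, the difference in item 3 is a combination of fewer than $2^n$ exponentials. By the Vandermonde determinant, its first nonzero Taylor coefficient has order, and hence degree, below $2^n$. There are at most $2^{n(n-1)/2+(n-1)m}$ candidates. Using $n\le m+1$, we get $\deg\Delta_G\le4^n+2^{3mn/2+1}\le2^{3mn}$.

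Now suppose that the curves agree on an interval. By analyticity they agree everywhere. Letting $T\to\infty$ shows that $G'$ has $n$ nodes, so we may take its node set to be $V$ and its source, if fixed, to be $s$.

By Theorem 1(a), $n-f_{G'}(\beta;T)$ is a combination of functions $T^je^{-\beta(C')T}$ over bonds $C'$ of $G'$. By item 1, each $e^{-\alpha(C_i)T}$ occurs in $f_G$ with a nonzero coefficient. Hence $\alpha(C_i)=\beta(C_i')$ for some bonds $C_i'$, that is, $\alpha=R\beta$ for some candidate.

By item 2, $R$ is surjective, and since $|E'|\le m$ it is bijective. All Taylor coefficients of $f_G(\alpha;T)-f_{G'}(R^{-1}\alpha;T)$ vanish at our $\alpha$. By item 3, this difference must be identically zero. Theorem 3 with $M=R^{-1}$ completes the proof. ∎

We call rates *generic* if $\Delta_G(\alpha)\ne0$. Generic rates form an open dense set, and rates drawn from a density are generic with probability one. Finite precision also suffices. If the rates are drawn independently and uniformly from a set of at least $2^{3mn}/\varepsilon$ positive numbers, they are generic with probability at least $1-\varepsilon$, by the Schwartz–Zippel lemma (Schwartz, 1980).

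In two cases the bound on the number of edges disappears. Two generic networks with the same curve are always isomorphic, since Theorem 4 applies to one with the larger number of edges. A generic complete network is determined among all connected undirected networks, since the curve determines $n$.

**Reducing the data.** A few values can replace the whole curve. The argument is a dimension count in the style of Sontag (2002).

**Theorem 5.** *Let $(G,\alpha)$ be generic with $m$ edges. For almost every $(T_0,\dots,T_m)\in(0,\infty)^{m+1}$, every network with at most $m$ edges whose curve agrees with $f_G(\alpha;\cdot)$ at $T_0,\dots,T_m$ is isomorphic to $(G,\alpha)$, rates included.*

*Proof.* Fix one of the finitely many graphs $G'$ with $m'\le m$ edges, and let $g(\beta,T)=f_{G'}(\beta;T)-f_G(\alpha;T)$. If $(G',\beta)$ is not isomorphic to $(G,\alpha)$, then $g(\beta,\cdot)$ is a nonzero analytic function by Theorem 4. If it vanishes at all the horizons, there are integers $j_i\ge0$ with

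$$\partial_T^{j_i}g(\beta,T_i)=0,\qquad\partial_T^{j_i+1}g(\beta,T_i)\ne0\qquad(0\le i\le m).$$

For fixed $j_0,\dots,j_m$, the implicit function theorem shows that the solutions $(\beta,T_0,\dots,T_m)$ form a manifold of dimension $m'$. Its projection to the $m+1$ horizons has measure zero. There are only countably many choices of $G'$ and $j_0,\dots,j_m$. ∎

The count is within one of optimal. For any $m-1$ fixed horizons, the constant rank theorem shows that almost every $\alpha$ lies on an arc of rate vectors with the same values.

Finally, we replace exact averages by observations. Suppose that we know bounds $m\le\bar m$ and $0<a\le\alpha_e\le b$. We observe $r$ independent cascades, recording only the number of infected nodes at each of $\bar m+1$ horizons. Among the networks that satisfy the bounds and match all the empirical means to within $r^{-1/3}$, we output one with the fewest edges.

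**Theorem 6.** *Let $(G,\alpha)$ be generic and satisfy these bounds. For almost every choice of horizons, with probability one, the output graph is isomorphic to $G$ for all large $r$, and its rates converge to $\alpha$ up to relabeling.*

*Proof.* The counts are bounded. By Hoeffding's inequality and the Borel–Cantelli lemma, $(G,\alpha)$ matches the empirical means to within $r^{-1/3}$ for all large $r$. From then on, the output has at most $m$ edges, and its values are within $2r^{-1/3}$ of the true ones.

Every subsequence of outputs has a further subsequence with a constant graph and rates converging in $[a,b]$. The limit matches the true values exactly, so by Theorem 5 it is isomorphic to $(G,\alpha)$. Both claims follow. ∎

## 4. Evaluation on examples

We first illustrate the expansion and then test the hypotheses of Theorem 4. All examples are exact and use a fixed source.

### 4.1. Examples of the expansion

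**A triangle.** With rates $x=\alpha_{su}$, $y=\alpha_{sv}$ and $z=\alpha_{uv}$, Eqs. 3–5 give

$$f=3-\Big(\frac z{z-x}+\frac z{z-y}\Big)e^{-(x+y)T}-\frac x{x-z}e^{-(y+z)T}-\frac y{y-z}e^{-(x+z)T}.$$

The coefficient of $e^{-(y+z)T}$ is divisible by $(x+y)+(x+z)-(y+z)=2x$, as Theorem 2 predicts. Coefficients are essential for recovery: all trees with the same list of rates have the same exponents.

**Size of the chain.** Join $s$ to $v$ by $k$ disjoint paths of length two. This series-parallel network has fewer than two edges per node, yet it has $2^k$ minimal $s$–$v$ cuts. By Theorem 1(c), for generic rates, every Markov chain whose absorption time has the law of $t_v$ has at least $2^k$ transient states. So the growth of the state space that Gomez-Rodriguez & Schölkopf (2012) observed cannot in general be avoided by choosing another exact chain.

### 4.2. Limits of recovery

**Genericity is needed.** In a tree with unit rates, the law of $t_v$ depends only on the depth of $v$. Give the source two children and two grandchildren. The curve is the same whether or not the grandchildren share a parent.

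**The bound on the number of edges is needed.** Take a path from the source with consecutive rates $a$ and $b$, where $b>a/2$. Compare it with a triangle that has rate $a/2$ on both edges at the source and rate $b-a/2$ on the third edge. In both networks, the first infection occurs at rate $a$ and the second at rate $b$. So an open set of paths can be imitated by non-generic networks with one more edge.

**One sink is not enough.** Take edges $sp$, $pv$, $pq$, $qv$ with rates $\lambda$, $h$, $\mu-h$, $\nu-h$. Then

$$\mathbb E\,e^{-\zeta t_v}=\frac{\lambda h\zeta+\lambda\mu\nu}{(\zeta+\lambda)(\zeta+\mu)(\zeta+\nu)}.$$

This is unchanged by $(\lambda,\mu,h)\mapsto(\mu,\lambda,h\lambda/\mu)$, which keeps the rates positive for small $h$. Hence the law of one infection time need not determine even the list of generic rates, although every edge here lies on a path to the sink.

## 5. Conclusions

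We have shown that a connected undirected network with exponential transmission times and generic rates is the unique sparsest network with its influence curve, for a fixed or uniformly random source. Almost any $m+1$ values of the curve suffice. In this sense, the influence of one source determines the optimal influence for every budget and every time horizon. The minimal cuts that make the exact Markov chain large are also what make the network recoverable, since each leaves its own term in the curve.

Two questions remain open. The first is whether Theorem 4 holds for directed networks. Theorem 1 does, but the cut weights need not span the rates: a source with edges to two nodes that can infect each other has four rates and only three minimal cuts. The second is how many cascades recovery needs. Our estimator is consistent, but it searches over all graphs, and we give no bound on its sample size.
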